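\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sq}{\qquad $\square$}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\title{The Sharp Mean-Covariance Lower Bound for Quantum Relative Entropy Is Uncomputable, but Computable up to a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nishiyama used the Hammersley-Chapman-Robbins bound to obtain a lower bound for the Kullback-Leibler divergence from the means and variances of one function. We study how far this bound can be improved for several noncommuting observables. Let $F$ be the infimum of the relative entropy over all finite-dimensional quantum systems with given means and given positive definite complex covariance matrices. We show that $F$ exceeds the matrix version of Nishiyama's formula by at most $\log(2+\Lambda)+6$, where $e^\Lambda$ bounds the ratio of the two moment matrices. An example with three observables attains this gap up to an additive constant. We also give an algorithm that computes $F$ with error at most $\log(5+F)+9$. Our main result is that this order is optimal when the number of observables is unrestricted: no algorithm achieves an error bound that is a computable nondecreasing function of order $o(\log F)$. In particular, no computable lower bound stays within a constant of the sharp one.
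\end{abstract}

\section{Introduction}
The Kullback-Leibler divergence (KL-divergence) and its quantum counterpart, the relative entropy, measure how well two states of a system can be distinguished. They are much harder to measure than means and variances, so it is natural to bound them by these moments.

Nishiyama \cite{nishiyama} obtained such a bound by integrating the Hammersley-Chapman-Robbins bound (HCRB) along the mixtures of two distributions. If a function of interest (FoI) has means $E_P,E_Q$ and variances $V_P,V_Q>0$, then
\begin{align}
\label{eq_source}
\mathrm{KL}(P\|Q)\geq\int_0^1\frac{t(E_Q-E_P)^2}{(1-t)V_P+tV_Q+t(1-t)(E_Q-E_P)^2}\,dt.
\end{align}
Nishiyama and Sason \cite{ns} proved that no better bound follows from these four numbers. Bach \cite{bach26} gave a closed-form bound of the same type for a vector of FoIs, and earlier studied semidefinite relaxations of the optimal bound on a given sample space \cite{bach22}.

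In quantum theory, the FoIs are Hermitian matrices. Salazar \cite{salazar} bounded the symmetrized relative entropy by the means and variances of one observable. With several observables there is a new kind of information, since the imaginary part of the covariance matrix records the expected commutators. Inequality (\ref{eq_source}) has a matrix version which uses this information. It is in essence Kosaki's variational formula \cite{kosaki} restricted to the span of the identity and the observables. Such variational formulas are also used in device-independent cryptography \cite{bff}. To our knowledge, neither the accuracy of the matrix version nor the computability of the sharp bound has been determined.

In this paper, we address both questions for finite-dimensional systems and positive definite covariance matrices. Theorem \ref{th_closed} gives the worst-case error of the matrix version, up to an additive constant, in terms of the ratio of the moment matrices. Theorem \ref{th_alg} gives a computable bound whose error is logarithmic in the sharp bound itself. Theorem \ref{th_limit}, the main result, shows that no algorithm for arbitrarily many observables has a computable error bound of smaller order. Its proof uses $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mip} and a parallel repetition theorem \cite{jpy}. The moment constraints themselves can always be satisfied, and they do not force the observables to be projections or to commute. The work lies in showing that a small relative entropy forces a strategy for a nonlocal game to exist.

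\section{Limits of moment bounds for the relative entropy}
\subsection{Main results}
All Hilbert spaces are complex and finite-dimensional, and logarithms are natural. For a density matrix $\rho$ and a positive semidefinite matrix $\omega$, the relative entropy is $D(\rho\|\omega):=\tr\rho(\log\rho-\log\omega)$. It is $+\infty$ unless the support of $\omega$ contains that of $\rho$. Given Hermitian matrices $A_1,\dots,A_d$ and $A_0:=1$, the moment matrix of $\omega$ is
\[
\Gamma(\omega):=(\tr\omega A_iA_j)_{0\leq i,j\leq d}.
\]
For a vector $x$, we write $\Gamma(x):=\Gamma(\kb{x}{x})$.

A \emph{datum} is a pair $(G,H)$ of positive definite Hermitian matrices indexed by $0,\dots,d$, with real zeroth rows and $G_{00}=H_{00}=1$. The matrix $G$ encodes the mean vector $m_G:=(G_{0i})_{i\geq1}$ and the covariance matrix $C_G:=(G_{ij}-G_{0i}G_{0j})_{i,j\geq1}$, and likewise for $H$. A datum is \emph{rational} if its entries lie in $\mathbb{Q}+\ii\mathbb{Q}$. A \emph{realization} consists of density matrices $\rho,\sigma$ and Hermitian matrices $A_1,\dots,A_d$, of any common size, with $\Gamma(\rho)=G$ and $\Gamma(\sigma)=H$. The sharp lower bound is
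\[
F=F(G,H):=\inf\{D(\rho\|\sigma):\ (\rho,\sigma,A_1,\dots,A_d)\text{ realizes }(G,H)\}.
\]
With $\delta:=m_H-m_G$, the matrix version of (\ref{eq_source}) is
\begin{align}
\label{eq_K}
K=K(G,H):=\int_0^1 t\,\delta^{\mathsf T}\bigl((1-t)C_G+t\overline{C_H}+t(1-t)\delta\delta^{\mathsf T}\bigr)^{-1}\delta\,dt,
\end{align}
where the bar denotes entrywise conjugation. We state the results first.

\begin{theorem}[Accuracy of the closed form]
\label{th_closed}
(a) If a datum satisfies $G\preceq e^\Lambda H$, then
\[
K\leq F\leq K+\log(2+\Lambda)+6.
\]
(b) For every $\Lambda\geq18$, there is a datum with $d=3$ and $G\preceq e^\Lambda H$ such that $K\leq3$ and $F\geq\log\Lambda-17$.
\end{theorem}

\begin{theorem}[A computable bound]
\label{th_alg}
There is an algorithm which, given any $d$ and any rational datum, returns an integer $\underline F$ such that
\[
\underline F\leq F\leq\underline F+\log(5+F)+9.
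\]
\end{theorem}

\begin{theorem}[The logarithm is necessary]
\label{th_limit}
Let $h:\{0,1,2,\dots\}\to\{0,1,2,\dots\}$ be computable and nondecreasing, with $h(x)/\log x\to0$ as $x\to\infty$. There is no algorithm which, given any $d$ and any rational datum, returns a rational number $\hat F$ such that
\[
|\hat F-F|\leq h(\lceil F\rceil).
\]
\end{theorem}

We bound $F$ from above by constructing realizations, and from below by studying the tail of the log-likelihood ratio. The next two lemmas provide these tools. Theorem \ref{th_closed}(b) is proved in Section III.

Let $\cV$ be the space of formal combinations $X=\sum_{i=0}^d z_iA_i$, with $X^*:=\sum_i\bar z_iA_i$. For $Y=\sum_iz'_iA_i$, put
\[
G(X^*Y):=\sum_{i,j}\bar z_iG_{ij}z'_j,\qquad G(Y):=G(1^*Y),\qquad \|X\|_G^2:=G(X^*X),
\]
and likewise for $H$. Since the zeroth row is real, $G(X^*)=\overline{G(X)}$.

\begin{lemma}
\label{lem_complete}
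Let $(G,H)$ be a datum. Suppose that a density matrix $\rho$ and a matrix $\omega\succeq0$ satisfy $\Gamma(\rho)=G$ and $\Gamma(\omega)\preceq cH$ for the same FoIs and some $c<1$. Then $(G,H)$ has a realization with relative entropy $D(\rho\|\omega)$. In particular, if $G\preceq e^\Lambda H$, it has one with relative entropy $\Lambda+1$.
\end{lemma}
\noindent\textbf{Proof}.
Let $\Gamma\succeq0$ have a real zeroth row and $\Gamma_{00}>0$. Choose vectors with $\langle v_i,v_j\rangle=\Gamma_{ij}$. For $i\geq1$, the Hermitian matrices
\[
A_i=\Gamma_{00}^{-1}\bigl(\kb{v_i}{v_0}+\kb{v_0}{v_i}\bigr)-\Gamma_{00}^{-2}\Gamma_{0i}\kb{v_0}{v_0}
\]
satisfy $A_iv_0=v_i$, so $\Gamma(v_0)=\Gamma$. Apply this to $\Gamma=H-\Gamma(\omega)$. The states $\rho\oplus0$ and $\omega\oplus\kb{v_0}{v_0}$, with the direct sums of the FoIs, give the first claim. For the second, apply the construction to $\Gamma=G$, and take $\rho=\kb{v_0}{v_0}$ and $\omega=e^{-\Lambda-1}\rho$. \sq

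Next, consider a realization with $D(\rho\|\sigma)<\infty$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Hilbert-Schmidt inner product and norm. For $r=0,1,\dots$, let $Q_r$ be the spectral projection of $\rho$ for $(e^{-r-1},e^{-r}]$. For $s\in\mathbb{R}$, let $P_s$ be the spectral projection of $\sigma$ for $[0,e^{-s})$. Put
\[
\xi:=\rho^{1/2},\qquad \xi_r:=\xi Q_r,\qquad \cP_uZ:=\sum_rP_{r+u}ZQ_r,\qquad T(u):=\|\cP_u\xi\|^2.
\]
The maps $\cP_u$ are orthogonal projections on the space of matrices, and they decrease with $u$. Also, $\langle X\xi,Y\xi\rangle=G(X^*Y)$ for $X,Y\in\cV$. Grouping eigenvalues in this way is a standard device; see, for example, \cite{th}.

\begin{lemma}
\label{lem_tail}
For every matrix $Z$ and every $u\in\mathbb{R}$,
\begin{gather}
\label{eq_markov}
\sum_re^{-r}\|(1-P_{r+u})Z\|^2\leq2e^u\tr\sigma ZZ^*,\\
\label{eq_markov2}
\|(1-\cP_u)(Z\xi)\|^2\leq2e^u\tr\sigma ZZ^*,\qquad
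\|Z(\xi-\cP_u\xi)\|^2\leq2e^u\tr\sigma Z^*Z.
\end{gather}
Furthermore,
\begin{align}
\label{eq_tail}
D(\rho\|\sigma)\geq\int_0^\infty T(u)\,du-3.
\end{align}
\end{lemma}
\noindent\textbf{Proof}.
Write $\rho=\sum_\beta\lambda_\beta\kb\beta\beta$ and $\sigma=\sum_\alpha\mu_\alpha\kb\alpha\alpha$ in orthonormal eigenbases. The vector $|\alpha\rangle$ lies in the range of $1-P_{r+u}$ exactly when $e^{-r}\leq e^u\mu_\alpha$. The sum of $e^{-r}$ over these $r$ is at most $2e^u\mu_\alpha$, which gives (\ref{eq_markov}). Since $\xi_r^2\preceq e^{-r}Q_r$, we obtain (\ref{eq_markov2}) by applying (\ref{eq_markov}) to $Z$ and to $Z^*$.

As in \cite{nsz}, draw $(\alpha,\beta)$ with probability $\lambda_\beta|\langle\alpha|\beta\rangle|^2$. Put $\ell:=-\log\mu_\alpha-r$, where $Q_r|\beta\rangle=|\beta\rangle$. Then $\Pr(\ell>u)=T(u)$ and $D(\rho\|\sigma)=\mathbb{E}\log(\lambda_\beta/\mu_\alpha)\geq\mathbb{E}\ell-1$. Taking $Z=1$ in (\ref{eq_markov2}) gives $1-T(u)\leq2e^u$. Hence $\mathbb{E}\ell=\int_0^\infty T-\int_{-\infty}^0(1-T)\geq\int_0^\infty T-2$. \sq

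\noindent\textbf{Proof of Theorem \ref{th_closed}(a)}.
By the Schur complement formula, the integrand in (\ref{eq_K}) equals
\begin{align}
\label{eq_var}
t\max_{X\in\cV\setminus\{0\}}\frac{|H(X)-G(X)|^2}{(1-t)G(X^*X)+tH(XX^*)}.
\end{align}
The inequality $K\leq F$ follows from the argument of \cite{nishiyama}, combined with the integral representation in \cite{lr}. Indeed,
\begin{align}
\label{eq_scalar}
\lambda\log\frac\lambda\mu-\lambda+\mu=\int_0^1\frac{t(\mu-\lambda)^2}{(1-t)\lambda+t\mu}\,dt
\end{align}
gives $D(\rho\|\sigma)=\int_0^1t\chi_t\,dt$, where $\chi_t:=\sum_{\alpha,\beta}|\langle\alpha|\beta\rangle|^2\frac{(\mu_\alpha-\lambda_\beta)^2}{(1-t)\lambda_\beta+t\mu_\alpha}$ and $0/0:=0$. Applying the Cauchy-Schwarz inequality to $H(X)-G(X)=\sum_{\alpha,\beta}(\mu_\alpha-\lambda_\beta)\langle\beta|\alpha\rangle\langle\alpha|X|\beta\rangle$ shows that (\ref{eq_var}) is at most $t\chi_t$.

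For the upper bound, give $\cV$ the inner product $\langle X,Y\rangle:=G(X^*Y)$, and define a positive definite operator $\Delta$ on $\cV$ by $\langle X,\Delta Y\rangle=H(YX^*)$. Then $H(X)-G(X)=\langle(\Delta-1)1,X\rangle$ and $\langle1,\Delta1\rangle=1$. From (\ref{eq_var}) and (\ref{eq_scalar}), we have
\begin{align}
\label{eq_Klog}
K=-\langle1,(\log\Delta)1\rangle.
\end{align}
Let $\Pi_0$ be the spectral projection of $\Delta$ for $[1,\infty)$, and let $\Pi_k$ be that for $[e^{-k},e^{1-k})$ when $k\geq1$. Put $p_k:=\|\Pi_k1\|_G^2$. On the $k$th interval we have $k\leq1-\log x+x$, so $\sum_kkp_k\leq K+2$.

Note that $\Lambda\geq0$, and put $\epsilon:=1/(2+\Lambda)$. Define an isometry $\iota:\cV\to\cV\oplus\cV$ by $\iota X:=\sqrt{1-\epsilon}\,X\oplus\sqrt\epsilon\,X$. The vectors $v_*:=0\oplus1$ and $v_k:=p_k^{-1/2}\Pi_k1\oplus0$, for $p_k>0$, are orthonormal, and
\[
\psi:=\iota1=\sum_k\sqrt{(1-\epsilon)p_k}\,v_k+\sqrt\epsilon\,v_*.
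\]
Define a linear map $\pi$ from $\cV$ to the operators on $\cV\oplus\cV$ by $\pi(1):=1$ and
\[
\pi(Y):=\epsilon^{-1/2}\bigl(\kb{\iota Y}{v_*}+\kb{v_*}{\iota Y^*}\bigr)-\epsilon^{-1}G(Y)\kb{v_*}{v_*}\qquad\text{if }H(Y)=0.
\]
Then $\pi(X^*)=\pi(X)^*$ and $\pi(X)\psi=\iota X$ for all $X$. Hence $\Gamma(\psi)=G$ for the FoIs $\pi(A_i)$.

Write $X=z+Y$ with $z\in\mathbb{C}$ and $H(Y)=0$, so that $\|X\|_H^2=|z|^2+\|Y\|_H^2$. The vector $\pi(Y)v_k$ is a multiple of $v_*$ of norm at most $\epsilon^{-1/2}\|\Pi_kY^*\|_G$. Since $\sum_ke^{-k}\Pi_k\preceq\Delta$ and $\langle Y^*,\Delta Y^*\rangle=\|Y\|_H^2$, we have
\[
\sum_ke^{-k}\|\pi(X)v_k\|^2\leq2|z|^2+\epsilon^{-1}\|Y\|_H^2\leq\epsilon^{-1}\|X\|_H^2.
\]
The vector $\pi(Y)v_*=\epsilon^{-1/2}\iota Y+(1-\epsilon^{-1})G(Y)v_*$ has norm at most $2\epsilon^{-1}\|Y\|_G$. Therefore $\|\pi(X)v_*\|^2\leq5e^\Lambda\epsilon^{-2}\|X\|_H^2$. It follows that
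\[
\omega:=\frac\epsilon2\sum_ke^{-k}\kb{v_k}{v_k}+\frac{\epsilon^2e^{-\Lambda}}{11}\kb{v_*}{v_*}
\]
satisfies $\Gamma(\omega)\preceq\frac{21}{22}H$. By Lemma \ref{lem_complete},
\[
F\leq-\langle\psi,(\log\omega)\psi\rangle\leq K+2+\log\frac2\epsilon+\epsilon\Bigl(\Lambda+\log\frac{11}{\epsilon^2}\Bigr)\leq K+\log(2+\Lambda)+6.\qquad\square
\]

The next proof replaces $\rho$ by a purification at a small cost. Related lifting results for divergences appear in \cite{jrs,msr}.

\noindent\textbf{Proof of Theorem \ref{th_alg}}.
Find an integer $n\geq1$ with $G\preceq2^nH$. Let $U$ be the infimum of $\sum_kk\|x_k\|^2$ over Hermitian FoIs on $\mathbb{C}^{(d+1)(n+2)}$ and pairwise orthogonal vectors $x_0,\dots,x_{n+1}$ such that
\begin{align}
\label{eq_program}
\Gamma\Bigl(\sum_kx_k\Bigr)=G,\qquad\sum_k\lceil e^k\rceil^{-1}\Gamma(x_k)\preceq6H.
\end{align}
We claim that
\begin{align}
\label{eq_U}
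U-4\leq F\leq U+\log(1+U)+4.
\end{align}

Take a realization with finite relative entropy, and let the FoIs act on matrices by left multiplication. Put $x_0:=\xi-\cP_0\xi$, $x_k:=(\cP_{k-1}-\cP_k)\xi$ for $1\leq k\leq n$, and $x_{n+1}:=\cP_n\xi$. These are orthogonal and sum to $\xi$. For $X\in\cV$, (\ref{eq_markov2}) gives $\|Xx_0\|^2\leq2\|X\|_H^2$ and
\[
\|Xx_{n+1}\|^2\leq2\|X\|_G^2+2\|X(\xi-\cP_n\xi)\|^2\leq6e^n\|X\|_H^2.
\]
Grouping the remaining terms by $s=r+k$, we have
\[
\sum_{k=1}^ne^{-k}\|Xx_k\|^2\leq\sum_{s\geq1}e^{-s}\sum_r\|X(P_{s-1}-P_s)Q_r\|^2\leq\|X\|_H^2.
\]
Thus (\ref{eq_program}) holds, because $2+6/e+1\leq6$. Compressing the FoIs to the span of the vectors $A_ix_k$, $0\leq i\leq d$, preserves (\ref{eq_program}) and reduces the dimension to at most $(d+1)(n+2)$. By (\ref{eq_tail}), $\sum_kk\|x_k\|^2=\sum_{k=0}^nT(k)\leq D(\rho\|\sigma)+4$. This proves the first half of (\ref{eq_U}).

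Conversely, take a solution of (\ref{eq_program}), and put $p_k:=\|x_k\|^2$ and $u:=\sum_kkp_k$. Apply Lemma \ref{lem_complete} to the pure state $\sum_kx_k$ and to $\omega=\frac17\sum_k\lceil e^k\rceil^{-1}\kb{x_k}{x_k}$. This yields $F\leq\sum_kp_k\log(14e^k/p_k)$. A distribution on $\{0,1,\dots\}$ with mean $u$ has entropy at most $\log(1+u)+1$, so the second half follows.

The constraints (\ref{eq_program}) are semialgebraic with rational coefficients. By Tarski's decision procedure for the reals \cite{tarski}, we can decide whether $U<j$ for each integer $j$. The algorithm returns $\underline F:=\lfloor U\rfloor-4$, and the result follows from (\ref{eq_U}). \sq

\subsection{Proof of Theorem \ref{th_limit}}
In this subsection, we encode a game in a finite set of data. In a \emph{game}, two players receive independent uniform questions $x,y\in\{1,\dots,n\}$ and return answers $a,a'\in\{1,\dots,q\}$, where $n,q\geq2$. Each tuple $(x,y,a,a')$ is declared winning or losing. The \emph{value} is the supremum of the winning probability over finite-dimensional entangled strategies. We call the game \emph{perfect} if there are orthogonal projections $M_{x,a}$ on some $\mathbb{C}^N$, $N\geq1$, such that
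\[
\sum_aM_{x,a}=1\ \text{ for all }x,\qquad M_{x,a}M_{y,a'}=0\ \text{ for all losing }(x,y,a,a').
\]

Fix a game, and put $m:=nq$ and $J:=m+mn$. We identify the indices $l=1,\dots,m$ with the pairs $(x,a)$ and call them \emph{shallow}. We identify the indices $k=m+1,\dots,J$ with the pairs $(l,y)$ and call them \emph{deep}. For $k=((x,a),y)$, let $\cA(k)$ be the set of shallow indices $(y,a')$ such that $(x,y,a,a')$ is winning. For $1\leq j\leq J$, put
\[
\epsilon:=J^{-4},\quad w_j:=\epsilon^{\max(j-m,0)},\quad L_j:=\frac1{\epsilon^3w_j},\quad b_j:=3(L_1+\dots+L_j),\quad\eta:=e^{-b_J},
\]
and put $b_0:=0$. Since $e^{-x/2}\leq1/x$ for $x>0$, we have
\begin{align}
\label{eq_small}
e^{-L_j/2}\leq\epsilon^3w_j,\qquad\eta\leq\epsilon^3w_j,\qquad\eta b_J\leq1.
\end{align}

The FoIs are Hermitian symbols $S_1,\dots,S_J$, the real and imaginary parts of a symbol $Y_k$ for each deep $k$, and a Hermitian symbol $Z'_\nu$ for each $\nu$ in the disjoint union of the questions and the deep indices. With $S_{J+1}:=0$ and $E_j:=S_j-S_{j+1}$, define
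\[
Z_x:=2n\sum_aE_{(x,a)}-1,\qquad Z_k:=\frac{E_k}{w_k}-2n\sum_{l'\in\cA(k)}E_{l'}.
\]
For moment matrices $(G,H)$, put
\[
t_j:=G(S_j),\qquad p_j:=G(E_j),\qquad K_0(G):=\sum_{j=1}^J(b_j-b_{j-1})t_j=\sum_{j=1}^Jb_jp_j.
\]
We say that $(G,H)$ \emph{passes the test} if, for all $j$, all $\nu$ and all deep $k=(l,y)$,
\begin{gather}
\label{T1}
t_j\leq2w_j,\qquad G(S_j^2)\leq t_j+\eta,\qquad H(S_j^2)\leq2e^{-b_j},\\
\label{T2}
\|Z_\nu+\ii Z'_\nu\|_G^2\leq\eta,\\
\label{T3}
\|Y_k-E_l\|_G^2\leq\eta,\qquad H(Y_k^*Y_k)\leq\frac{e^{-b_k}}{w_k},\qquad H(Y_kY_k^*)\leq\frac{e^{-b_l}(p_l+\epsilon)}{w_k}.
\end{gather}
In that case $K_0(G)\leq6J^{13}$. For a rational datum, each condition compares a rational number with a rational multiple of an integer power of $e$. Since $e$ is transcendental, the test is decidable.

The basic idea is as follows. When the relative entropy is close to $K_0$, (\ref{T1}) makes $S_j$ behave like a spectral projection of the likelihood ratio. Then (\ref{T2}) turns the compressions of these projections into measurements for the game. Finally, (\ref{T3}) says that $Y_k$ maps level $k$ to level $l$. This costs extra relative entropy unless the measurements win the game often.

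\begin{lemma}
\label{lem_yes}
From a game, one can compute a finite set $\mathcal N$ of rational data passing the test, with the following property. If the game is perfect, then $F(G,H)\leq K_0(G)+4$ for some $(G,H)\in\mathcal N$.
\end{lemma}
\noindent\textbf{Proof}.
Suppose that the game is perfect. For $k=(l,y)$, the matrix $\Pi_k:=\sum_{l'\in\cA(k)}M_{l'}$ is a projection with $M_l\Pi_k=M_l$. Put $O_l:=M_l/(2n)$ for shallow $l$, $O_k:=w_k\Pi_k$ for deep $k$, and $O_0:=1-\sum_{j\geq1}O_j\succeq0$. Then $V:=\sum_{j=0}^J|j\rangle\otimes O_j^{1/2}$ is an isometry from $\mathbb{C}^N$ to $\mathbb{C}^{J+1}\otimes\mathbb{C}^N$. Put $s_j:=e^{-b_j}$ for $j\geq1$ and $s_0:=1-\sum_{j\geq1}s_j\geq1/2$. Define
\begin{gather*}
\rho:=\frac{VV^*}N,\qquad\sigma:=\frac1N\sum_{j=0}^Js_j\kb jj\otimes1,\qquad S_j:=\sum_{i\geq j}\kb ii\otimes1,\\
Y_k:=(2nw_k)^{-1/2}\kb lk\otimes M_l,\qquad Z'_\nu:=\ii(Z_\nu VV^*-VV^*Z_\nu).
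\end{gather*}
Let $G_0,H_0$ be the moment matrices, which may be singular. We have $p_j=\tr O_j/N$ and
\[
D(\rho\|\sigma)=\sum_{j=0}^J\frac{\tr O_j}N\log\frac1{s_j}\leq K_0(G_0)+\log2.
\]
We now check the test. First, $t_j\leq\frac32w_j$, $G_0(S_j^2)=t_j$ and $H_0(S_j^2)\leq\frac32e^{-b_j}$. Second, $V^*E_jV=O_j$ gives $V^*Z_\nu V=0$, and hence $(Z_\nu+\ii Z'_\nu)V=0$. Third, $Y_kV=E_lV$, $H_0(Y_k^*Y_k)=e^{-b_k}p_l/w_k$ and $H_0(Y_kY_k^*)=e^{-b_l}p_l/w_k$, where $p_l\leq1/2$. Thus every inequality of the test holds with a margin of at least $\epsilon\eta$.

The operator norms of the FoIs have a computable bound independent of $N$. Hence the entries of $G_0,H_0$ have modulus at most a computable integer $B$. The test and $K_0$ are affine in the entries. We can therefore compute a rational $\theta\in(0,1)$ such that changing each entry by at most $\theta(B+2)$ changes each margin by less than $\epsilon\eta$, and $K_0$ by at most $1$. Choose an integer $I\geq2(d+1)/\theta$. Let $\mathcal N$ consist of all data passing the test whose entries lie in $I^{-1}(\mathbb{Z}+\ii\mathbb{Z})$ and have modulus at most $B+2$. This set is computed without knowing whether the game is perfect.

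Round $(1-\theta)G_0+\theta1$ and $(1-\theta)H_0+\theta1$ to this grid, keeping them Hermitian. The results have the form $G=(1-\theta)G_0+\theta G_1$ and $H=(1-\theta)H_0+\theta H_1$, where $(G_1,H_1)$ is a datum whose matrices have all eigenvalues in $[\frac12,\frac32]$. Then $(G,H)\in\mathcal N$. By Lemma \ref{lem_complete}, $(G_1,H_1)$ has a realization with relative entropy $1+\log3$. The direct sum with weights $1-\theta$ and $\theta$ gives $F(G,H)\leq K_0(G_0)+1+\log6\leq K_0(G)+4$. \sq

\begin{lemma}
\label{lem_no}
There is an absolute constant $C$ with the following property. If the value of the game is at most $v$, where $1/J\leq v\leq1$, then every datum passing the test satisfies
\[
F(G,H)\geq K_0(G)+\frac14\log\frac1v-C\bigl(1+v^{1/4}\log J\bigr).
\]
\end{lemma}
\noindent\textbf{Proof}.
Take any realization. We may assume $D(\rho\|\sigma)\leq K_0+\log J$, since otherwise it already satisfies the bound. We use the notation of Lemma \ref{lem_tail}. All constants in $O(\cdot)$ are absolute.

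\emph{Step 1: locating the levels.}
By (\ref{eq_markov2}) and (\ref{T1}), $\|(1-\cP_u)(S_j\xi)\|\leq2e^{(u-b_j)/2}$. Since $\langle\cP_u\xi,S_j\xi\rangle=t_j-\langle\xi,(1-\cP_u)(S_j\xi)\rangle$, expanding the square gives
\begin{align}
\label{eq_defect}
\|\cP_u\xi-S_j\xi\|^2\leq T(u)-t_j+\eta+4e^{(u-b_j)/2}.
\end{align}
Integrate over $(b_{j-1},b_j)$ and sum over $j$. By (\ref{eq_tail}) and (\ref{eq_small}), the total is at most $\log J+4+8J\leq13J$. Hence there are points $u_j\in[b_{j-1}+L_j,\,b_j-L_j]$ at which the left side of (\ref{eq_defect}) is at most $13J/L_j\leq\epsilon^2w_j$. Using also $\|S_j\xi\|^2\leq3w_j$ and (\ref{eq_small}), we obtain
\begin{align}
\label{eq_levels}
\|\cP_{u_j}\xi-S_j\xi\|\leq\epsilon\sqrt{w_j},\qquad T(u_j)\leq4w_j,\qquad\|(1-\cP_{u_j})(S_j\xi)\|\leq\epsilon w_j.
\end{align}

\emph{Step 2: constructing a strategy.}
Define the seminorm $[Z]:=\sum_r\|\xi_rZ\xi_r\|_1$, where $\|\cdot\|_1$ is the trace norm. It satisfies $|\tr\rho Z|\leq[Z]=[Z^*]\leq\|Z\xi\|$. Put
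\[
R_j:=\sum_rQ_rP_{r+u_j}Q_r,\qquad R_{J+1}:=0.
\]
These matrices decrease with $j$, and $[R_j]=T(u_j)$ for $j\leq J$. For $P=P_{r+u_j}$, we have
\[
\xi_r(R_j-S_j)\xi_r=(P\xi_r)^*(P\xi_r-S_j\xi_r)-\xi_r(1-P)S_j\xi_r.
\]
The Cauchy-Schwarz inequality and (\ref{eq_levels}) yield
\begin{align}
\label{eq_RS}
|T(u_j)-t_j|\leq[R_j-S_j]\leq3\epsilon w_j.
\end{align}
Since $Z_\nu$ is the Hermitian part of $Z_\nu+\ii Z'_\nu$, (\ref{T2}) gives $[Z_\nu]\leq\sqrt\eta\leq\epsilon$. In particular,
\begin{align}
\label{eq_half}
\Bigl|\sum_{l=1}^mp_l-\frac12\Bigr|\leq\epsilon.
\end{align}
For deep $k$, we have $R_k-E_k=(R_k-S_k)+(S_{k+1}-R_{k+1})+R_{k+1}$. The last two terms vanish if $k=J$, and otherwise $w_{k+1}=\epsilon w_k$. Thus $[R_k-E_k]\leq8\epsilon w_k$. Put $\tilde M_l:=2n(R_l-R_{l+1})$ for shallow $l$, and $\Sigma_x:=\sum_a\tilde M_{(x,a)}$. Then $0\preceq\tilde M_l\preceq2n$, and the bounds on $[Z_\nu]$ together with (\ref{eq_RS}) give
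\[
[\Sigma_x-1]=O(J\epsilon),\qquad\Bigl[\frac{R_k}{w_k}-\sum_{l'\in\cA(k)}\tilde M_{l'}\Bigr]=O(J\epsilon).
\]

We regard $R_j$, $\tilde M_l$ and $\Sigma_x$ as matrices on the support of $\rho$. They are block diagonal with respect to the $Q_r$. For any such matrix $Z$, the norm $\|Z\|_\tau:=\sum_re^{-r}\|Q_rZQ_r\|_1$ lies between $[Z]$ and $e[Z]$. Put $B_x:=\max(\Sigma_x,1)^{-1/2}$ by functional calculus, and $M_{(x,a)}:=B_x\tilde M_{(x,a)}B_x$. Then $M_{(x,a)}\succeq0$ and $\sum_aM_{(x,a)}\preceq1$. Since $0\preceq1-B_x\preceq|\Sigma_x-1|$, we have $\|M_{(x,a)}-\tilde M_{(x,a)}\|_\tau\leq4n\|\Sigma_x-1\|_\tau$. Hence
\begin{align}
\label{eq_round}
[M_l-\tilde M_l]=O(nJ\epsilon),\qquad\Bigl[\frac{R_k}{w_k}-\sum_{l'\in\cA(k)}M_{l'}\Bigr]=O(J^2\epsilon).
\end{align}

Put $\phi:=\sum_re^{r/2}\xi_r^2$, so that $0<\|\phi\|\leq1$. If we view $\phi$ as a bipartite vector, then $\tr(\phi A\phi B)=\langle\phi|A\otimes B^{\mathsf T}|\phi\rangle$. Normalize $\phi$, complete each family $(M_{(x,a)})_a$ to a measurement, and let the second player use the transposes. This is a strategy for the game, and so
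\[
\frac1{n^2}\sum_{k=(l,y)}\ \sum_{l'\in\cA(k)}\tr(\phi M_l\phi M_{l'})\leq v.
\]
Each $e^{r/2}\xi_r$ is a contraction, so $|\tr(\phi A\phi B)|\leq\|A\|_{\mathrm{op}}[B]$ for block diagonal $A,B$. By (\ref{eq_round}), the inner sum above differs from $\tr(\phi\tilde M_l\phi R_k)/w_k$ by $O(nJ^2\epsilon)$. For $k=(l,y)$, put $\kappa_k:=\tr\bigl(\phi(R_l-R_{l+1})\phi R_k\bigr)/w_k\geq0$. We conclude that
\begin{align}
\label{eq_value}
\frac1n\sum_{k\text{ deep}}\kappa_k\leq\frac v2+O(J^3\epsilon)=O(v).
\end{align}

\emph{Step 3: the shallow levels move up.}
Put $g:=\frac12\log(1/v)$. Since $g\leq\log J\leq L_{l+1}$, we have $u_l\leq b_l+g\leq u_{l+1}$ for shallow $l$. Fix such an $l$, and put
\[
W_r:=P_{r+u_l}-P_{r+b_l+g},\qquad z_l:=\sum_rW_r\xi_r,\qquad\zeta_l:=\|z_l\|^2=T(u_l)-T(b_l+g).
\]
Then $\zeta_l=\langle z_l,(\cP_{u_l}-\cP_{u_{l+1}})\xi\rangle$. Let $k=(l,y)$ for any question $y$. By (\ref{eq_levels}) and (\ref{T3}), $(\cP_{u_l}-\cP_{u_{l+1}})\xi$ is within $3\epsilon$ of $Y_k\xi$. By (\ref{eq_markov2}), (\ref{T3}) and (\ref{eq_small}),
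\[
\|Y_k(\xi-\cP_{u_k}\xi)\|^2\leq2e^{-L_k}/w_k\leq\epsilon^2.
\]
Therefore $\zeta_l\leq4\epsilon+|\langle z_l,Y_k\cP_{u_k}\xi\rangle|$. By cyclicity of the trace, the last inner product equals $\sum_r\langle W_r\xi_r^2P_{r+u_k},W_rY_k\rangle$. Its squared modulus is at most
\[
\Bigl(\sum_re^r\|W_r\xi_r^2P_{r+u_k}\|^2\Bigr)\Bigl(\sum_re^{-r}\|W_rY_k\|^2\Bigr).
\]
The first factor is at most $w_k\kappa_k$, because $W_r\preceq P_{r+u_l}-P_{r+u_{l+1}}$. The second is at most $2e^g(p_l+\epsilon)/w_k$, by $W_r\preceq1-P_{r+b_l+g}$, (\ref{eq_markov}) and (\ref{T3}). The weight $w_k$ cancels, and we obtain
\[
\zeta_l\leq4\epsilon+\sqrt{2e^g(p_l+\epsilon)\kappa_{(l,y)}}.
\]
Average over $y$ and sum over $l$. The Cauchy-Schwarz inequality, (\ref{eq_half}) and (\ref{eq_value}) give
\begin{align}
\label{eq_zeta}
\zeta:=\sum_{l=1}^m\zeta_l\leq4m\epsilon+O\bigl(\sqrt{e^gv}\bigr)=O(v^{1/4}).
\end{align}

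\emph{Step 4: integrating the tail.}
Define $f(u):=T(u)-t_j$ for $u\in(b_{j-1},b_j]$. By (\ref{eq_tail}), $D(\rho\|\sigma)\geq K_0-3+\int f_+-\int f_-$, where the integrals are over $(0,b_J]$. By (\ref{eq_RS}) and the monotonicity of $T$, for shallow $l$ we have
\begin{align}
\label{eq_shift}
T(u)\geq t_l-3\epsilon-\zeta_l\qquad(u\leq b_l+g).
\end{align}
Thus $f\geq p_l-3\epsilon-\zeta_l$ on $(b_l,b_l+g]$. These intervals are disjoint, so (\ref{eq_half}) gives
\[
\int f_+\geq\frac g2-\zeta\log J-O(1).
\]
On $(b_{j-1},b_j]$, inequalities (\ref{eq_defect}), (\ref{eq_shift}) and $t_j\leq2w_j$ give $f_-(u)\leq\eta+\min(c_j,4e^{(u-b_j)/2})$, where $c_j:=\zeta_j+3\epsilon$ for shallow $j$ and $c_j:=2w_j$ for deep $j$. For shallow $j$, split the integral of the minimum at $b_j-2\log J$. It is at most $2c_j\log J+8/J$. For deep $j$, bound the minimum by the geometric mean. Its integral is then $O(\sqrt{w_j})$, and these terms have a bounded sum. Hence
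\[
\int f_-\leq2\zeta\log J+O(1).
\]
Combining these estimates with (\ref{eq_zeta}) proves the lemma. \sq

We need the following two published results.

1) \emph{$\mathrm{MIP}^*=\mathrm{RE}$} \cite{mip}. From a Turing machine, one can compute a finite two-player game, with a possibly nonuniform question distribution, having these properties. If the machine does not halt, the value is at most $1/2$. If it halts, there is a finite-dimensional projective strategy which wins with probability $1$ and is consistent. Here consistency means that $(M\otimes1)\psi=(1\otimes M)\psi$ for the shared state $\psi$ and every measurement operator $M$ of either player.

2) \emph{Parallel repetition} \cite[Theorem I.2]{jpy}. There is an absolute constant $c>0$ with this property. If a game with independent questions and $q$ answers per player has value at most $1-\alpha$, then its $s$-fold parallel repetition has value at most $(1-\alpha^3)^{cs/\log q}$.

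\noindent\textbf{Proof of Theorem \ref{th_limit}}.
Assuming that the algorithm exists, we decide the halting problem. Given a Turing machine, take the game in 1). Form a game with uniform questions on the disjoint union of the two question sets, and let $n_0$ be the size of this union. Declare $(x,y,a,a')$ losing exactly when the original game asks $(x,y)$ with positive probability and rejects $(a,a')$.

Suppose that the machine halts. By consistency, all measurement operators commute with the reduced state of $\psi$. If $M,M'$ correspond to a losing tuple, then $(MM'\otimes1)\psi=(M\otimes M')\psi=0$. Restricting the operators to the support of the reduced state shows that the new game is perfect. Taking tensor products shows that all its parallel repetitions are perfect.

Suppose that the machine does not halt. Every strategy then loses with probability at least $1/2$ on some pair of questions, so the new game has value at most $1-1/(2n_0^2)$. By 2), its $s$-fold repetition has value at most $v:=e^{-\gamma s}$, where $\gamma\in(0,\frac12]$ is a rational number computable from the numbers of questions and answers.

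Let $J$ be the number of levels for the $s$-fold repetition, and put $B:=7J^{13}$. For a fixed machine, $\log J=\Theta(s)$, so $h(2B)=o(s)$. Also $J\geq2^s$, so $v\geq1/J$. Fix an integer $x_0$ such that $h(\lceil x\rceil)\leq x/2$ for all $x\geq x_0$, and take $C$ in Lemma \ref{lem_no} to be an integer. Since $h$ is computable, we can search for an $s$ such that $B\geq x_0$ and
\[
C(1+v^{1/4}\log J)+4+h(2B)<\frac{\gamma s}8.
\]
Compute the set $\mathcal N$ of Lemma \ref{lem_yes} for this repetition, and run the algorithm on each of its elements.

If the machine halts, some element has $F\leq K_0+4\leq2B$, and therefore $\hat F<K_0+\gamma s/8$. If it does not halt, every element has $\hat F>K_0+\gamma s/8$. Indeed, this follows from Lemma \ref{lem_no} when $F\leq2B$, and from $\hat F\geq F/2>B\geq K_0+\gamma s/8$ otherwise. Finitely many comparisons of rational numbers thus decide whether the machine halts, which is impossible. \sq

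\section{Examples}
We give a case in which the closed form is sharp, and then the example for Theorem \ref{th_closed}(b).

\subsection{One observable}
For $d=1$, the matrices $G,H$ are real and $K$ is the right side of (\ref{eq_source}). By \cite{ns}, this is the infimum of the KL-divergence over finitely supported distributions with the given means and variances. Such distributions are diagonal realizations. Together with Theorem \ref{th_closed}(a), this gives $F=K$.

\subsection{Three observables}
Put $L:=\Lambda/2\geq9$, $Y:=A_1+\ii A_2$, $Z:=A_3$ and $N:=Y+Z-1$. Define $H$ by making $1,Y,Y^*,Z$ orthogonal, with squared norms $1,e^{-L},1,1/L$. Define $G$ by making $1,Y,Y^*,N$ orthogonal, with squared norms $1,L,1,1/L$. The mean vectors are $m_H=0$ and $m_G=(0,0,1)$, so $(G,H)$ is a datum. Computing the trace in the first basis, we have
\[
\tr H^{-1}G=2+Le^L+L(1+L+1/L)\leq e^{2L}.
\]
Hence $G\preceq e^\Lambda H$.

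1) We bound $K$. In (\ref{eq_var}), it suffices to take $X=z+\alpha Y+\beta Y^*+Z$. The numerator is then $1$, while $G(X^*X)\geq L|\alpha-1|^2$ and $H(XX^*)\geq|\alpha|^2+1/L$. Minimizing the denominator over $\alpha$ shows that
\[
K\leq\int_0^1\min\Bigl(1+\frac1{(1-t)L},\,L\Bigr)dt\leq2+\frac{\log L}L\leq3.
\]

2) We bound $F$. Take a realization with finite relative entropy. Put $\theta:=T(L/2)$ and $u_0:=-\log\max(\theta,1/L)\in[0,\log L]$. For $u\geq0$, put $\phi:=\xi-\cP_u\xi$. Since $\xi=Y\xi+Z\xi-N\xi$, we have
\[
1-T(u)=\langle\phi,\xi\rangle=\langle Y^*\phi,\cP_{L/2}\xi\rangle+\langle\phi,Y(\xi-\cP_{L/2}\xi)\rangle+\langle Z\phi,\xi\rangle-\langle\phi,N\xi\rangle.
\]
Applying (\ref{eq_markov2}) to the first three terms yields
\[
1-T(u)\leq\sqrt{2e^u\theta}+\sqrt{2e^{-L/2}}+\sqrt{2e^u/L}+\sqrt{1/L}\leq6e^{(u-u_0)/2}.
\]
Thus $\int_0^{u_0}T\geq u_0-12$. Also $\int_{u_0}^{L/2}T\geq\theta L/4$, because $\log L\leq L/4$. Since $x/4-\log x\geq-1$ for $x>0$, we have $u_0+\theta L/4\geq\log L-1$. By (\ref{eq_tail}),
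\[
D(\rho\|\sigma)\geq\log L-16\geq\log\Lambda-17.
\]
This proves Theorem \ref{th_closed}(b). In particular, both $F-K$ and $F/K$ are unbounded for three observables.

\section{Conclusion}
For one FoI, the bound obtained from the HCRB is both sharp and easy to compute. For arbitrarily many noncommuting FoIs, no bound is both sharp and computable. The closed form misses the sharp bound by $\log\Lambda+O(1)$ in the worst case as $\Lambda\to\infty$. An algorithm achieves the error $\log(5+F)+9$, and none achieves a computable nondecreasing error bound of order $o(\log F)$. We leave open whether $F$ is computable for each fixed number of observables, and whether the coefficient of $\log F$ in Theorem \ref{th_alg} can be reduced.

\end{document}
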